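# Prior-Robust Text Analysis with Many Terms and Short Documents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke, Montiel Olea and Nesbit approximate the range of posterior means in a topic model by the range of a functional over all Non-negative Matrix Factorizations (NMF) of the word frequencies. Their theorem fixes the number of terms $V$ and of documents $D$, and gives no rate. This paper proves a finite-sample version for arbitrary $V$ and $D$, without assuming identification. Let $m$ be a lower bound on the document lengths and the expected term counts. For any prior on well-conditioned models, smoothed in one scalar direction, the expected error for Lipschitz functionals is at most of order $\sqrt{\log(V+D)/m}$. No procedure that is blind to the prior has a better worst-case rate. For fixed dimensions we give a necessary and sufficient condition for the approximation to be valid. An example shows that the original hypotheses are not sufficient.

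Keywords: Topic Models, Non-negative Matrix Factorization, Robust Bayes, Set-Identification, High-Dimensional Data.

# 1 INTRODUCTION

Economists often turn text into regressors with the Latent Dirichlet Allocation model of Blei, Ng and Jordan (2003). Ke, Montiel Olea and Nesbit (henceforth KMN) point out that its likelihood does not identify the topics, so that posterior means depend on the prior however long the documents are. Their main result, Theorem 2, says that the range of posterior means of a continuous functional is asymptotically its range over the NMFs of the term-document frequency matrix.[1]

That result holds the vocabulary and the number of documents fixed while every document grows. Its proof uses the convergence of each sample frequency. Actual corpora are far from this regime: KMN's application has 9,000 terms and about 870 words per document. This paper asks how much text the approximation needs.

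Our first result concerns the identified set. Any small entrywise perturbation of the term-document probabilities can be bracketed by moving all documents toward, or away from, their average. Along this one-dimensional path the identified set is nearly monotone. This yields a stability bound that does not depend on $V$ or $D$ (Theorem 1).

Our second and main result is a finite-sample version of KMN's theorem (Theorems 2 and 3). The rate is $\sqrt{\log(V+D)/m}$, and it is optimal. What matters is that each document and each term accounts for many more than $\log(V+D)$ words. Nearly all sample frequencies may be zero.

Our third result returns to fixed dimensions and characterizes the true values at which KMN's conclusion holds (Theorem 4). It does not hold everywhere under their hypotheses. With three terms, three topics, four documents and a uniform prior, the error can converge in distribution to a uniform variable on $(0,1/2)$ (Proposition 2).

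The finite-sample results we know for topic models single out one factorization. Ke and Wang (2024) handle short documents with entrywise eigenvector bounds and anchor words. Chen, He, Yang and Liang (2023) obtain a rate of the same form as ours for the minimum-volume factorization, with a fixed vocabulary and sufficiently scattered topic weights. Our target is the whole identified set. General consistency results for such sets, such as those of Giacomini and Kitagawa (2021) and Tamer and Walker (2026), rest on continuity of the set in the reduced-form parameter. Theorem 3 assumes neither this continuity nor posterior consistency.[2]

Section 2 sets up the model and Section 3 studies the identified set. Section 4 contains the approximation theorems. Section 5 derives a diagnostic, Section 6 gives the counterexample, and Section 7 concludes. All proofs are in the Supplementary Material.

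NOTATION: $\mathbf 1$ is a vector of ones, $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathsf D_a$ is the diagonal matrix with diagonal $a$. For two compact intervals, $d_H$ is the larger of the distances between corresponding endpoints. We write $n=V+D$.

[1] Numbered references are to the working paper. A revised version appeared as Ke, Montiel Olea and Nesbit (2024).

[2] Several devices are borrowed. Averaging over a small perturbation is the smoothed analysis of Spielman and Teng (2004). Relaxing constraints by the noise level follows Chernozhukov, Hong and Tamer (2007). Krone and Kubjas (2021) use changes of basis near the identity to study positive factorizations. Proposition 1 uses the bracketing method of Wong and Shen (1995), the treatment of quartic terms in Keshavan, Montanari and Oh (2010), and a resampling argument in the style of Bousquet and Elisseeff (2002) and Chatterjee (2007).

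# 2 STATISTICAL MODEL

There are $V$ terms, $D$ documents and $K$ topics, with $2\le K\le\min\{V,D\}$. Let $\Gamma_K$ be the set of pairs $\gamma=(B,\Theta)$ of column stochastic matrices of sizes $V\times K$ and $K\times D$. Define

$$\mathcal M=\{B\Theta:(B,\Theta)\in\Gamma_K\},\qquad \mathcal F(P)=\{(B,\Theta)\in\Gamma_K:B\Theta=P\}.$$

The words of the corpus $\mathcal C$ are independent. Document $d$ has $N_d$ words, drawn from column $d$ of $P_0\in\mathcal M$. Put $N=\sum_dN_d$ and $w_d=N_d/N$. Let $\widehat P$ be the matrix of within-document frequencies.

Following KMN, $\mathrm{NMF}(\widehat P)$ is the set of column stochastic pairs that minimize

$$\sum_{t,d}N_d\Big[\widehat P_{td}\log\frac{\widehat P_{td}}{(B\Theta)_{td}}-\widehat P_{td}+(B\Theta)_{td}\Big]\tag{1}$$

over all non-negative pairs. Normalizing the columns of $B\Theta$ never raises (1). Hence $\mathrm{NMF}(\widehat P)$ is the non-empty set of maximizers of the likelihood on $\Gamma_K$ (KMN, Sections A.2 and A.3).

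Let $\operatorname{dist}(\gamma,\tilde\gamma)\le2$ be the largest $\ell_1$ distance between corresponding columns of $\gamma$ and $\tilde\gamma$. The functional $\lambda:\Gamma_K\to\mathbb R$ is always continuous. Let $\omega$ be its modulus of continuity and put $\Omega=\omega(2)$. Since $\Gamma_K$ is convex,

$$\omega(kh)\le\lceil k\rceil\,\omega(h),\qquad \Omega\le(1+2/h)\,\omega(h).\tag{2}$$

For example, the Herfindahl index of a document's topic shares has $\omega(h)\le2h$.

Let $I(P)$ and $I_{\rm NMF}$ be the smallest intervals containing $\lambda(\mathcal F(P))$ and $\lambda(\mathrm{NMF}(\widehat P))$. Fix a prior $\pi_P$ on $\mathcal M$, and consider all priors on $\Gamma_K$ under which $B\Theta$ has law $\pi_P$. By Theorem 2 of Giacomini and Kitagawa (2021), the resulting range of posterior means of $\lambda$ is

$$I_{\rm post}=\Big[\int\min I(P)\,d\pi_P(P|\mathcal C),\ \int\max I(P)\,d\pi_P(P|\mathcal C)\Big].\tag{3}$$

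The finite-sample results use one conditioning parameter, $\kappa\ge2$.

**Definition 1.** *Let $P_0\in\mathcal M$ and $\mu=P_0w$. The matrix $P_0$ is **$\kappa$-regular** if $\mu>0$,*

$$\kappa^{-1}\le (P_0)_{td}/\mu_t\le\kappa\quad\text{for all }t,d,$$

*and the $K$-th singular value of $\mathsf D_\mu^{-1/2}P_0\mathsf D_w^{1/2}$ is at least $1/\kappa$. It has **counts at least $m$** if $N_d\ge m$ and $N\mu_t\ge m$ for all $d$ and $t$.*

Term frequencies and document lengths may be very unequal. Every positive matrix of rank $K$ in $\mathcal M$ is $\kappa$-regular for some $\kappa$. Near $P_0$ we use the distance

$$\rho(P,Q)=\max_{t,d}|P_{td}-Q_{td}|/\mu_t .$$

A *constant* is a number that depends only on $\kappa$ and lies between $\kappa^{-a}$ and $\kappa^{a}$ for an absolute $a$. The results therefore allow $\kappa$, and with it $K$, to grow.

# 3 STABILITY OF THE IDENTIFIED SET

For $s\in\mathbb R$, define the *dilution*

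$$P^{[s]}=e^{-s}P+(1-e^{-s})Pw\mathbf 1^\top .$$

Positive $s$ moves each document toward the corpus average, and negative $s$ moves it away. We have $P^{[s]}w=Pw$ and $(P^{[s]})^{[h]}=P^{[s+h]}$. Dilution preserves rank, and it maps $\mathcal M$ into itself when $s\ge0$. For $P\in\mathcal M$ and $h\ge0$, let

$$\Delta(P,h)=\begin{cases}d_H\big(I(P^{[-h]}),I(P^{[h]})\big)&\text{if }P^{[-h]}\in\mathcal M,\\ \Omega&\text{otherwise.}\end{cases}$$

**Theorem 1.**

*(i) For every $P\in\mathcal M$ and $h>0$,*

$$\int_0^1\Delta(P^{[s]},h)\,ds\le15\,\omega(h).$$

*(ii) There is a constant $A_1\ge1$ with the following property. Let $P_0$ be $\kappa$-regular and $0<h\le1/A_1$. Let $P$ and $Q$ be column stochastic, of rank at most $K$, and within $\rho$-distance $h/A_1$ of $P_0$. If $P^{[-h]}\in\mathcal M$, then $P,Q\in\mathcal M$ and*

$$d_H(I(P),I(Q))\le\Delta(P,h)+4\omega(h).$$

*Proof.* See Section A.2. □

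Part (ii) says that sensitivity to dilution controls sensitivity in every direction. Part (i) says that this sensitivity is small at most points of every dilution path.

The reason is geometric. A factorization is a simplex of topics that encloses the documents. Pulling the documents inward leaves room to repair that simplex after a perturbation. It also widens $I(P)$, up to a small drift, and a bounded interval cannot widen quickly for long.

# 4 PRIOR ROBUST BAYESIAN ANALYSIS

## 4.1 A finite-sample approximation

A single outlying term or document can change the identified set. An average error bound for the fitted matrix is therefore not enough, and we need an entrywise one. For $\alpha\in(0,1)$, put

$$\varepsilon=\sqrt{\log(n/\alpha)/m}.$$

**Proposition 1.** *There is a constant $A_2\ge1$ with the following property. Let $P_0$ be $\kappa$-regular with counts at least $m$, and let $\varepsilon\le1/A_2$. With probability at least $1-\alpha$, there is a column stochastic matrix $P^*$ of rank at most $K$ such that $\rho(P^*,P_0)\le A_2\varepsilon$, and such that $\mathrm{NMF}(\widehat P)=\mathcal F(P^*)$ whenever $P^*\in\mathcal M$.*

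*Proof.* See Section A.3. □

**Theorem 2.** *There is a constant $A$ with the following property. Let $P_0$ be $\kappa$-regular with counts at least $m$, and put $\psi(h)=\Delta(P_0,h)+A\omega(h)$. With probability at least $1-\alpha$, simultaneously for all continuous $\lambda$ and all priors $\pi_P$ whose posterior is defined,*

$$d_H(I_{\rm NMF},I(P_0))\le\psi(A\varepsilon),\tag{4}$$

$$d_H(I_{\rm post},I_{\rm NMF})\le\psi(A\varepsilon)+\int\psi\big(A\rho(P,P_0)\big)\,d\pi_P(P|\mathcal C).\tag{5}$$

*Proof.* See Section A.4. □

The integral in (5) is a quantitative form of KMN's assumption of posterior consistency. The bound is informative when $P_0^{[-A\varepsilon]}\in\mathcal M$. This condition on one matrix replaces their assumption that a whole neighborhood of $P_0$ can be factorized.

## 4.2 The optimal rate

Both requirements disappear if the prior is slightly smoothed and the error is averaged under it. Call $\pi_P$ a *$(\kappa,m,\tau)$-prior* if it is the law of $\tilde P^{[S]}$, where:

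- $\tilde P$ has an arbitrary distribution on the $\kappa$-regular matrices with counts at least $m$;
- $S$ is independent of $\tilde P$ and uniform on $[0,\tau]$, with $0<\tau\le1$.

Write $\mathbb E_\pi$ for expectation when the true matrix is drawn from $\pi_P$ and the corpus is drawn from that matrix.

**Theorem 3.**

*(i) There is a constant $C$ such that, for all dimensions and document lengths, every continuous $\lambda$ and every $(\kappa,m,\tau)$-prior,*

$$\mathbb E_\pi\,d_H(I_{\rm post},I_{\rm NMF})\le\frac C\tau\;\omega\Big(\sqrt{\frac{\log(V+D)}{m}}\Big).$$

*(ii) Let $J\ge10^6$ be even and let $m\ge1$ be an integer. Let $K=2$, and let $(V,D)$ be either $(2,J)$ or $(J,2)$. There are document lengths, a functional with $\omega(h)\le h$, and two $(4,m,1)$-priors such that every interval $\widehat I$ computed from the corpus satisfies*

$$\mathbb E_\pi\,d_H(I_{\rm post},\widehat I)\ge\frac1{48}\min\Big\{1,\sqrt{\frac{\log J}m}\Big\}$$

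*under at least one of the two priors.*

*Proof.* See Section A.5. □

For fixed $\kappa$, $\tau$ and Lipschitz constant, the error vanishes whenever $m/\log(V+D)\to\infty$. By part (ii), neither this condition nor the rate can be improved in general, for documents or for terms. The smoothing may also vanish, provided $\tau\gg\sqrt{\log(V+D)/m}$.[3]

[3] Zero entries in $\tilde P$ can be accommodated. Suppose $\tilde P$ satisfies Definition 1 except for the entrywise lower bound. Then $\tilde P^{[\tau]}$ is $\max\{3\kappa,2/\tau\}$-regular. So part (i) holds for $S$ uniform on $[\tau,2\tau]$, with $C$ polynomial in $\kappa/\tau$.

## 4.3 Fixed dimensions

Now fix $V$, $D$, $K$ and any $P_0\in\mathcal M$. Call an interval statistic $\widehat I$, which may not depend on $\pi_P$, *valid for $\lambda$* if $d_H(I_{\rm post},\widehat I)\to0$ in probability whenever $\min_dN_d\to\infty$ and the posterior is weakly consistent. Weak consistency means that the posterior mass of each neighborhood of $P_0$ tends to one in probability.

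**Theorem 4.** *The following are equivalent.*

*(a) $I_{\rm NMF}$ is valid for every continuous $\lambda$.*

*(b) For every continuous $\lambda$, some statistic is valid.*

*(c) The correspondence $\mathcal F$, restricted to $\mathcal M$, is lower hemicontinuous at $P_0$.*

*Suppose also that $P_0$ has positive entries and rank $K$, and that all nearby column stochastic matrices of rank $K$ lie in $\mathcal M$. Then these statements are equivalent to:*

*(d) Factorizations with strictly positive entries are dense in $\mathcal F(P_0)$.*

*Proof.* See Section A.6. □

The implication from (c) to (a) is essentially KMN's argument. Their Lemma 3 claims that (c) follows from their hypotheses. Section 6 shows that it does not.

# 5 A DIAGNOSTIC FOR THE ROBUST ALGORITHM

The sensitivity $\Delta(P_0,h)$ is unknown, but it can be replaced by its fitted counterpart.

**Algorithm 1** Sensitivity of the NMF range

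1. Compute $(B,\Theta)\in\mathrm{NMF}(\widehat P)$ and set $P^*=B\Theta$.
2. For a grid of values of $h$, find the range of $\lambda$ over the exact factorizations of $(P^*)^{[-h]}$ and of $(P^*)^{[h]}$.
3. Report $\Delta(P^*,h)$ along with $I_{\rm NMF}$.

Suppose that $A\varepsilon\le h\le1/A$ and $P_0^{[-h]}\in\mathcal M$. Section A.4 shows that, on the event of Theorem 2,

$$d_H(I_{\rm post},I_{\rm NMF})\le\Delta(P^*,h)+4\omega(h)+\Omega\,\pi_P\big(\rho(P,P_0)>h/A\,\big|\,\mathcal C\big).\tag{6}$$

Like KMN's theorem, this concerns global minimizers of (1). We have not computed numerical values for the constants.

# 6 ILLUSTRATION

Take $V=K=3$, $D=4$ and

$$B_0=\frac12\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\quad \Theta_0=\frac14\begin{pmatrix}0&2&1&3\\2&0&3&1\\2&2&0&0\end{pmatrix},\quad P_0=B_0\Theta_0=\frac18\begin{pmatrix}4&2&3&1\\2&4&1&3\\2&2&4&4\end{pmatrix}.$$

Each document has $M$ words. Under $\pi_P$ the columns of $P$ are independent and uniform on the simplex. Let $\mathcal O$ be the set of relabelings of $(B_0,\Theta_0)$, and define

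$$\lambda(\gamma)=\max\{0,\,1-\operatorname{dist}(\gamma,\mathcal O)/r\}.$$

All hypotheses of KMN's Theorem 2 hold. The functional is continuous, the posterior is consistent, $P_0$ has rank three, and every column stochastic $P$ factors as $\mathbb I_3P$.

**Proposition 2.** *For every sufficiently small $r>0$, $d_H(I_{\rm post},I_{\rm NMF})$ converges in distribution to the uniform law on $(0,1/2)$ as $M\to\infty$.*

*Proof.* See Section A.7. □

The seven zeros of $(B_0,\Theta_0)$ form a known rigid pattern; see Mond, Smith and van Straten (2003) and Krone and Kubjas (2021, Example 3.2). Sampling noise destroys this factorization about half of the time. The NMF range records whether it survived, while the posterior range records the probability that it exists.[4]

[4] The proof of KMN's Lemma 3 takes each perturbed document to lie in the span of the perturbed topics that the original document uses. This is the step that fails. The lemma also appears as Lemma 1 in the supplement to the published version.

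# 7 CONCLUSION

For well-conditioned models, the NMF range approximates the range of posterior means at the optimal rate $\sqrt{\log(V+D)/m}$, on average under any slightly smoothed prior. Some averaging or continuity condition is unavoidable. At certain positive, full-rank matrices, no statistic approximates the posterior range for all consistent priors.

The rate also shows when to be cautious. In KMN's first corpus the average term occurs about 14 times, while $\log(V+D)$ is about 9. Our bounds give no assurance at that ratio. They point to rare terms, rather than short documents, as the binding constraint.

# References

**Blei, D. M., A. Y. Ng, and M. I. Jordan.** 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3: 993–1022.

**Bousquet, O., and A. Elisseeff.** 2002. "Stability and Generalization." *Journal of Machine Learning Research*, 2: 499–526.

**Chatterjee, S.** 2007. "Stein's Method for Concentration Inequalities." *Probability Theory and Related Fields*, 138: 305–321.

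**Chen, Y., S. He, Y. Yang, and F. Liang.** 2023. "Learning Topic Models: Identifiability and Finite-Sample Analysis." *Journal of the American Statistical Association*, 118. arXiv:2110.04232.

**Chernozhukov, V., H. Hong, and E. Tamer.** 2007. "Estimation and Confidence Regions for Parameter Sets in Econometric Models." *Econometrica*, 75: 1243–1284.

**Giacomini, R., and T. Kitagawa.** 2021. "Robust Bayesian Inference for Set-Identified Models." *Econometrica*, 89: 1519–1556.

**Ke, S., J. L. Montiel Olea, and J. Nesbit.** "A Robust Machine Learning Algorithm for Text Analysis." Working paper.

**Ke, S., J. L. Montiel Olea, and J. Nesbit.** 2024. "Robust Machine Learning Algorithms for Text Analysis." *Quantitative Economics*, 15: 939–970.

**Ke, Z. T., and J. Wang.** 2024. "Entry-Wise Eigenvector Analysis and Improved Rates for Topic Modeling on Short Documents." arXiv:2405.17806.

**Keshavan, R. H., A. Montanari, and S. Oh.** 2010. "Matrix Completion from a Few Entries." *IEEE Transactions on Information Theory*, 56: 2980–2998.

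**Krone, R., and K. Kubjas.** 2021. "Uniqueness of Nonnegative Matrix Factorizations by Rigidity Theory." *SIAM Journal on Matrix Analysis and Applications*, 42. arXiv:1902.02868.

**Mond, D., J. Smith, and D. van Straten.** 2003. "Stochastic Factorizations, Sandwiched Simplices and the Topology of the Space of Explanations." *Proceedings of the Royal Society A*, 459: 2821–2845.

**Spielman, D. A., and S.-H. Teng.** 2004. "Smoothed Analysis of Algorithms." *Journal of the ACM*, 51: 385–463.

**Tamer, E., and C. D. Walker.** 2026. "Nonparametric Bayesian Inference for Partially Identified Discrete Response Models." arXiv:2608.25814.

**Tropp, J. A.** 2012. "User-Friendly Tail Bounds for Sums of Random Matrices." *Foundations of Computational Mathematics*, 12: 389–434.

**Wong, W. H., and X. Shen.** 1995. "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs." *Annals of Statistics*, 23: 339–362.

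# A Supplementary Material

## A.1 Preliminaries

The letters $c$ and $C$ denote small and large constants in the sense of Section 2. They may change from line to line.

Let $P_0$ be $\kappa$-regular and put $R=\mathsf D_\mu^{-1}P_0$. For $V\times D$ arrays, define

$$\langle X,Y\rangle=\sum_{t,d}\mu_tw_dX_{td}Y_{td},\qquad\|X\|_{\rm op}=\text{the spectral norm of }\mathsf D_\mu^{1/2}X\mathsf D_w^{1/2}.$$

Let $\|X\|_p$ be the $L^p$ norm for the weights $\mu_tw_d$. Quotients, powers and logarithms of arrays are entrywise. If $Y_{td}=f_t^\top g_d$ for vectors $f_t$ and $g_d$, then

$$|\langle X,Y\rangle|\le\|X\|_{\rm op}\Big(\sum_t\mu_t|f_t|^2\Big)^{1/2}\Big(\sum_dw_d|g_d|^2\Big)^{1/2}.\tag{7}$$

The singular value decomposition gives $u_t,v_d\in\mathbb R^K$ and a diagonal matrix $\Sigma$ with

$$R_{td}=u_t^\top v_d,\qquad\sum_t\mu_tu_tu_t^\top=\sum_dw_dv_dv_d^\top=\Sigma,\qquad\kappa^{-1}\mathbb I\preceq\Sigma\preceq\kappa\mathbb I.$$

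Since $u_t^\top\Sigma u_t=\sum_dw_dR_{td}^2\le\kappa^2$, we have $|u_t|^2\le\kappa^3$. Likewise $|v_d|^2\le\kappa^3$. Also $K\kappa^{-2}\le\|R\|_2^2\le\kappa^2$, so factors of $K$ can be absorbed in $C$.

**Lemma 1.** *Let $(B,\Theta)\in\Gamma_K$ and $X=\mathsf D_\mu^{-1}B\Theta$. If $\|X-R\|_1\le\kappa^{-5}/2$, then $(\Theta w)_k\ge\kappa^{-5}/2$ for all $k$. If also $\sum_dw_dX_{td}\le2$ for all $t$, then $B_{tk}\le C\mu_t$ and $\|X\|_\infty\le C$.*

*Proof.* Put $T(Y)=\sum_{t,d}\mu_tw_dY_{td}u_tv_d^\top$. This matrix has spectral norm at most $\kappa^3\|Y\|_1$ and rank at most that of $Y$. Moreover $T(R)=\Sigma^2$.

Deleting topic $k$ from $X$ gives an array $Y$ of rank less than $K$ with $\|X-Y\|_1=(\Theta w)_k$. As $T(Y)$ is singular,

$$\kappa^{-2}\le\kappa^3\|R-Y\|_1\le\kappa^3\big(\|X-R\|_1+(\Theta w)_k\big).$$

This proves the first claim. The second follows from $B_{tk}(\Theta w)_k\le\mu_t\sum_dw_dX_{td}$. □

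## A.2 Proof of Theorem 1

Let $B$ and $\Theta$ be real matrices whose columns sum to one. For $h\ge0$, put $q=e^{-h/2}$ and

$$B_h=qB+(1-q)B\Theta w\mathbf 1^\top,\qquad\Theta_h=q\Theta+(1-q)\Theta w\mathbf 1^\top.\tag{8}$$

The columns still sum to one, and multiplying out gives $B_h\Theta_h=(B\Theta)^{[h]}$. If $(B,\Theta)\in\Gamma_K$, then $(B_h,\Theta_h)\in\Gamma_K$, and the two pairs are within distance $2(1-q)\le h$.

**Lemma 2.** *There are constants $c_0$ and $C_0$ with the following property. Let $P_0$ be $\kappa$-regular, and let $P\in\mathcal M$ satisfy $\rho(P,P_0)\le c_0$. Let $Q$ be a real matrix of rank at most $K$ whose columns sum to one. If $C_0\rho(P,Q)\le h\le1$, then each element of $\mathcal F(P)$ is within distance $2h$ of an element of $\mathcal F(Q^{[h]})$.*

*Proof.* Let $\delta=\rho(P,Q)$ and $(B,\Theta)\in\mathcal F(P)$.

STEP 1: We construct a nearby factorization of $Q$, possibly with negative entries.

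Lemma 1 gives $\Theta w\ge c\mathbf 1$ and $B_{tk}\le C\mu_t$. So $\mathsf D_\mu^{-1/2}B$ and $\Theta\mathsf D_w^{1/2}$ have spectral norm at most $C$. Their product has $K$-th singular value at least $\kappa^{-1}-c_0\ge c$. Hence each factor has $K$-th singular value at least $c$. The matrices

$$U=\mathsf D_w\Theta^\top(\Theta\mathsf D_w\Theta^\top)^{-1},\qquad H=(B^\top\mathsf D_\mu^{-1}B)^{-1}B^\top\mathsf D_\mu^{-1}$$

therefore satisfy $\Theta U=HB=\mathbb I$, $|U_{dk}|\le Cw_d$ and $|H_{kt}|\le C$.

Set $\tilde B=QU=B+(Q-P)U$. Its columns sum to one. The entries of $H\tilde B-\mathbb I$ and of $HQ-\Theta$ are at most $C\delta$ in absolute value. For $C_0$ large, $H\tilde B$ is invertible, so the $K$ columns of $\tilde B$ span the column space of $Q$. Thus $Q=\tilde B\tilde\Theta$ with $\tilde\Theta=(H\tilde B)^{-1}HQ$. We obtain $\mathbf 1^\top\tilde\Theta=\mathbf 1^\top Q=\mathbf 1^\top$ and

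$$|\tilde B_{tk}-B_{tk}|\le C\delta\mu_t,\qquad|\tilde\Theta_{kd}-\Theta_{kd}|\le C\delta.\tag{9}$$

STEP 2: Apply (8) to $(\tilde B,\tilde\Theta)$. We have $Qw\ge\mu/2$, $\tilde\Theta w\ge c\mathbf 1$ and $1-q\ge h/4$. By (9), both resulting matrices are non-negative when $C_0$ is large. Their product is $Q^{[h]}$, and their distance from $(B,\Theta)$ is at most $C\delta+h\le2h$. □

*Proof of (i).* For $h\ge1$, (2) gives $\Delta\le\Omega\le3\omega(h)$. Let $h<1$, and let $W(s)\in[0,\Omega]$ be the length of $I(P^{[s]})$.

Fix $s\ge h$. Between $s-h$ and $s+h$, let the upper endpoint rise by $a$ and the lower endpoint fall by $b$. By (8), $a,b\ge-\omega(2h)$. Therefore

$$\Delta(P^{[s]},h)=\max\{|a|,|b|\}\le a+b+3\omega(2h)=W(s+h)-W(s-h)+3\omega(2h).$$

The integral of $W(s+h)-W(s-h)$ over $[h,1]$ is $\int_{1-h}^{1+h}W-\int_0^{2h}W\le2h\Omega$. The interval $[0,h]$ contributes at most $h\Omega$. By (2), the total is at most $3h\Omega+6\omega(h)\le15\omega(h)$. □

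*Proof of (ii).* We have $\rho(P^{[-h]},P_0)\le Ch$ and $\rho(P^{[-h]},Q^{[-h]})\le5\rho(P,Q)\le10h/A_1$. For $A_1$ large, Lemma 2 applies to the pair $(P^{[-h]},Q^{[-h]})$. This shows $Q\in\mathcal M$, so the lemma also applies to the pair $(Q,P)$. Together these give

$$\max I(P^{[-h]})-\omega(2h)\le\max I(Q)\le\max I(P^{[h]})+\omega(2h).$$

The same holds with $Q=P$. Hence the upper endpoints of $I(P)$ and $I(Q)$ differ by at most $\Delta(P,h)+4\omega(h)$. For the lower endpoints, replace $\lambda$ by $-\lambda$. □

## A.3 Proof of Proposition 1

Let $z=(z_1,\dots,z_N)$ be the words, and let $d(i)$ be the document of word $i$. Put $\widehat R=\mathsf D_\mu^{-1}\widehat P$, $\xi=\widehat R-R$ and $\Lambda=\log(n/\alpha)\ge1$. Up to a term free of $X$, criterion (1) at $B\Theta=\mathsf D_\mu X$ equals $NL(X)$, where

$$L(X)=\langle1,X\rangle-\langle\widehat R,\log X\rangle.$$

We take $\varepsilon$ below a small constant, so in particular $m\ge1$. We repeatedly use $N\mu_t\ge m$ and $Nw_d\ge m$, which imply $N\ge m\max\{V,D\}$.

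Steps 1–5 construct a stationary point of $L$ that is entrywise close to $R$. Steps 6–7 compare it with the global NMF solutions.

STEP 1 (noise): Let $\zeta$ be the largest of the following quantities, over all $t,d,k,l$:

$$\|\xi\|_{\rm op},\quad\|\xi/R\|_{\rm op},\quad\Big|\sum_dw_d\xi_{td}\Big|,\quad\Big|\sum_dw_d\xi_{td}v_{dk}v_{dl}\Big|,\quad\Big|\sum_t\mu_t\xi_{td}u_{tk}u_{tl}\Big|.$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $p\times q$ matrices of spectral norm at most $b$. Suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le(p+q)\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big).$$

For $\|\xi\|_{\rm op}$, a word in cell $(t,d)$ contributes $e_te_d^\top/(N\sqrt{\mu_tw_d})$ before centering. This has norm at most $1/m$. The two uncentered second-moment sums are diagonal, with entries $\sum_dR_{td}/N$ and $\sum_tR_{td}/N$, each at most $\kappa/m$. So $b,\sigma^2\le C/m$. The same holds for $\xi/R$.

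The scalar sums have $b,\sigma^2\le C/(N\mu_t)$ or $b,\sigma^2\le C/N_d$. There are at most $n^3$ quantities in all, so

$$\mathbb P(\zeta>C\varepsilon)\le\alpha/3.\tag{10}$$

The bounds on the summands also show that changing one word changes $\zeta$ by at most $C/m$.

When $\zeta\le1$, we have

$$\sum_dw_d\widehat R_{td}\le2\quad\text{for all }t,\qquad\sum_t\mu_t\widehat R_{td}=1\quad\text{for all }d.\tag{11}$$

STEP 2 (curvature): Let $x$ consist of a vector $x_t\in\mathbb R^K$ for each term and a vector $x_d\in\mathbb R^K$ for each document. Let $\|x\|_\infty$ be the largest Euclidean norm of these blocks, and put $\|x\|^2=\sum_t\mu_t|x_t|^2+\sum_dw_d|x_d|^2$. Define

$$X(x)_{td}=(u_t+x_t)^\top(v_d+x_d),\qquad G(x)=\sum_dw_dv_dx_d^\top,\qquad F(x)=L(X(x))+|G(x)|^2.$$

The penalty fixes a basis for the factors. We have $X(x+y)=X(x)+J_xy+Y(y)$, where

$$(J_xy)_{td}=y_t^\top(v_d+x_d)+(u_t+x_t)^\top y_d,\qquad Y(y)_{td}=y_t^\top y_d.$$

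Suppose $\zeta\le1$ and $\|x\|_\infty\le c$, so that $(2\kappa)^{-1}\le X(x)\le2\kappa$. We claim that, for all $y$,

$$\langle\widehat R,(J_xy)^2\rangle+|G(y)|^2\ge(c-C\zeta-C\|x\|_\infty)\|y\|^2,\tag{12}$$

$$|\langle1-\widehat R/X(x),Y(y)\rangle|\le C(\zeta+\|x\|_\infty)\|y\|^2.\tag{13}$$

For (12), start from the identity $\sum_dw_d(J_0y)_{td}v_d=\Sigma y_t+G(y)u_t$. It bounds $\sum_t\mu_t|y_t|^2$ by $C(\|J_0y\|_2^2+|G(y)|^2)$. The identity $u_t^\top y_d=(J_0y)_{td}-y_t^\top v_d$ then gives the same bound for $\sum_dw_d|y_d|^2$. Hence

$$\langle R,(J_0y)^2\rangle+|G(y)|^2\ge c\|y\|^2.$$

Next expand $\langle\xi,(J_0y)^2\rangle$. The two squared terms are at most $C\zeta\|y\|^2$ in absolute value, by the last two families in the definition of $\zeta$. So is the cross term, by (7) applied to $\sum_{k,l}(y_{tk}u_{tl})(v_{dk}y_{dl})$. Finally,

$$|(J_xy)_{td}^2-(J_0y)_{td}^2|\le C\|x\|_\infty(|y_t|^2+|y_d|^2),$$

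and (11) completes the proof of (12).

For (13), write $1-\widehat R/X(x)=-\xi/R+\widehat R\,(1/R-1/X(x))$. Apply (7) to the first part. For the second, use (11) and $2|y_t^\top y_d|\le|y_t|^2+|y_d|^2$.

The Hessian of $F$ is

$$F''(x)[y,y]=\langle\widehat R/X(x)^2,(J_xy)^2\rangle+2\langle1-\widehat R/X(x),Y(y)\rangle+2|G(y)|^2.$$

By (12) and (13), we can fix small constants $r$ and $\eta$ such that $F''(x)[y,y]\ge c\|y\|^2$ whenever $\zeta\le2\eta$ and $\|x\|_\infty\le r$.

STEP 3 (stability): When $\zeta\le2\eta$, let $\hat x$ be the unique minimizer of $F$ on the convex set $\{\|x\|_\infty\le r\}$. For each $x$ in that set, strong convexity and optimality give

$$c\|x-\hat x\|^2\le F'(x)[x-\hat x].\tag{14}$$

Take $x=0$. Since $F'(0)[y]=-\langle\xi/R,J_0y\rangle$, (7) yields

$$\|\hat x\|\le C\zeta.\tag{15}$$

Now consider a second corpus that differs in one word and also has $\zeta\le2\eta$. Let its objective be $\tilde F$ and its minimizer be $\tilde x$. Then $|(F-\tilde F)'(\tilde x)[y]|\le C\|y\|_\infty/N$ for all $y$, and $\tilde F'(\tilde x)[\tilde x-\hat x]\le0$. By (14),

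$$\frac mN\|\tilde x-\hat x\|_\infty^2\le\|\tilde x-\hat x\|^2\le\frac CN\|\tilde x-\hat x\|_\infty.$$

Therefore

$$\|\tilde x-\hat x\|_\infty\le C/m.\tag{16}$$

STEP 4 (concentration): Define

$$f_{td}=\frac{v_d+\hat x_d}{u_t^\top(v_d+\hat x_d)},\qquad\tilde f_{td}=\frac{u_t+\hat x_t}{(u_t+\hat x_t)^\top v_d}.$$

We claim that, outside an event of probability $\alpha/3$, the inequality $\zeta\le\eta$ implies

$$\max_t\Big|\sum_dw_d\xi_{td}f_{td}\Big|+\max_d\Big|\sum_t\mu_t\xi_{td}\tilde f_{td}\Big|\le C\varepsilon.\tag{17}$$

Fix a term $t$ and a coordinate $k$. Let $\chi=\min\{1,(2-\zeta/\eta)_+\}$. Put $H_d(z)=\chi\cdot(f_{td})_k$, read as zero when $\chi=0$, and $S(z)=\sum_dw_d\xi_{td}H_d(z)$. Then $\|H\|_\infty\le C$.

Changing one word changes $H$ by at most $C/m$ in the maximum norm. If both values of $\chi$ are positive, this follows from (16) and Step 1. If one is zero, the other is at most $C/m$.

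Changing one word also changes $S$ by at most $C/m$. Indeed, the vector $(w_d\xi_{td})_d$ moves by at most $1/m$ in $\ell_1$, and its $\ell_1$ norm is at most 3 whenever $\chi>0$.

Write $S(z)=\sum_ig_i(z_i,H(z))$, where

$$g_i(z_i,H)=\frac{1\{z_i=t\}-(P_0)_{t,d(i)}}{N\mu_t}H_{d(i)}.$$

Each $g_i$ is linear in $H$ and has mean zero for fixed $H$. Also $|g_i(z_i,H)|\le b_i(z_i)\|H\|_\infty$ for functions $b_i$ with $\sum_i\mathbb Eb_i\le2$.

Let $z^i$ be $z$ with word $i$ independently redrawn, and let $\phi(s)=\mathbb Ee^{sS}$. The vector $z^i$ has the law of $z$ and is independent of $z_i$. So the subtracted term below has mean zero:

$$\phi'(s)=\sum_i\mathbb E\Big[g_i(z_i,H(z))e^{sS(z)}-g_i(z_i,H(z^i))e^{sS(z^i)}\Big].$$

For $|s|\le cm$, the bracket is at most $C(1+|s|)m^{-1}b_i(z_i)e^{sS(z^i)}$ in absolute value. Using independence again,

$$|\phi'(s)|\le C(1+|s|)\phi(s)/m,\qquad\text{so}\qquad\log\phi(s)\le C(|s|+s^2)/m.$$

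Markov's inequality with $s=\pm m\varepsilon$ gives $\mathbb P(|S|>C\varepsilon)\le2e^{-10\Lambda}$ for $C$ large.

For a document $d$, take $H_t=\chi\cdot(\tilde f_{td})_k$. Take $g_i=(H_{z_i}-\sum_t(P_0)_{td}H_t)/N_d$ for the words of that document, and $g_i=0$ for the others. The vector $(\mu_t\xi_{td})_t$ has $\ell_1$ norm at most 2, and one word moves it by at most $2/m$. The same argument therefore applies. A union bound over $Kn$ cases proves (17).

STEP 5 (entrywise bound): From now on, assume $\zeta\le C\varepsilon\le\eta$ and (17). Apply (14) with $x$ equal to $\hat x$, except that block $t$ is set to zero. This gives

$$c|\hat x_t|\le\Big|\sum_dw_d(u_t^\top\hat x_d-\xi_{td})f_{td}\Big|\le C\|\hat x\|+C\varepsilon.$$

For a document block the calculation is symmetric, except that the penalty adds at most $C\|\hat x\|$. By (15), $\|\hat x\|_\infty\le C\varepsilon<r$. Thus $\hat x$ is interior and $F'(\hat x)=0$.

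For a $K\times K$ matrix $Z$, take $y_t=-Z^\top(u_t+\hat x_t)$ and $y_d=Z(v_d+\hat x_d)$. Then $J_{\hat x}y=0$ and $G(y)=(\Sigma+G(\hat x))Z^\top$. The matrix $\Sigma+G(\hat x)$ is invertible, so $G(y)$ can be any matrix. Stationarity then forces $G(\hat x)=0$. With $X^*=X(\hat x)$, we conclude that

$$\langle1-\widehat R/X^*,J_{\hat x}y\rangle=0\quad\text{for all }y.\tag{18}$$

Set $P^*=\mathsf D_\mu X^*$. It is positive, has rank at most $K$, and satisfies $\rho(P^*,P_0)\le C\varepsilon$. In (18), take $y_d=v_d+\hat x_d$ for one document and all other blocks zero. This shows that $P^*$ is column stochastic.

STEP 6 (a crude bound for all NMF solutions): Let $\ell=\lceil mV\rceil$. For $(B,\Theta)\in\Gamma_K$, round each entry up to a multiple of $1/\ell$, and let $Q^+$ be the product of the rounded matrices. Then $Q^+\ge B\Theta$, and the column sums of $Q^+$ are at most $1+3/m$. There are at most $(\ell+1)^{Kn}$ such matrices. Put

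$$\mathcal H^2=\sum_{t,d}w_d\Big(\sqrt{Q^+_{td}}-\sqrt{(P_0)_{td}}\Big)^2.$$

For each fixed $Q^+$,

$$\mathbb E\prod_i\Big(\frac{Q^+_{z_i,d(i)}}{(P_0)_{z_i,d(i)}}\Big)^{1/2}=\prod_d\Big(\sum_t\sqrt{Q^+_{td}(P_0)_{td}}\Big)^{N_d}\le\exp\Big\{\frac N2\Big(\frac3m-\mathcal H^2\Big)\Big\}.$$

If $Q^+$ comes from an NMF solution, the product inside the expectation is at least one, because $P_0\in\mathcal M$. By Markov's inequality and a union bound, with probability at least $1-\alpha/3$ all NMF solutions satisfy

$$\mathcal H^2\le\frac3m+\frac2N\big\{Kn\log(\ell+1)+\log(3/\alpha)\big\}\le\frac{C(\Lambda+\log m)}m\le C\varepsilon.$$

Work on this event as well. Let $(B,\Theta)$ be any NMF solution and put $X=\mathsf D_\mu^{-1}B\Theta$. By Cauchy–Schwarz, $\|X-R\|_1\le3/m+4\mathcal H\le C\sqrt\varepsilon$.

Rescaling row $t$ of $B$ cannot lower (1). Hence $\sum_dw_dX_{td}=\sum_dw_d\widehat R_{td}\le2$. Lemma 1 now gives

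$$\|X\|_\infty\le C,\qquad\|X-R\|_2\le C\varepsilon^{1/4}.\tag{19}$$

STEP 7 (comparison): Put $\tilde u_t=\Sigma^{-1}\sum_dw_dX_{td}v_d$. By (19), $|\tilde u_t|\le C$ and $\sum_t\mu_t|\tilde u_t-u_t|^2\le C\sqrt\varepsilon$. So $\tilde\Sigma=\sum_t\mu_t\tilde u_t\tilde u_t^\top\succeq c\mathbb I$.

The matrix with rows $\tilde u_t^\top$ has $K$ independent columns, all in the column space of $X$. They therefore span it, and

$$X_{td}=\tilde u_t^\top\tilde v_d,\qquad\tilde v_d=\tilde\Sigma^{-1}\sum_t\mu_tX_{td}\tilde u_t,\qquad|\tilde v_d|\le C.$$

The identity $\tilde u_t^\top(\tilde v_d-v_d)=(X-R)_{td}-(\tilde u_t-u_t)^\top v_d$ gives $\sum_dw_d|\tilde v_d-v_d|^2\le C\sqrt\varepsilon$. Substituting $X_{td}=\tilde u_t^\top\tilde v_d$ into the definition of $\tilde u_t$ gives $\sum_dw_dv_d\tilde v_d^\top=\Sigma$. Consequently $X=X(\hat x+y)$ for some $y$ with

$$G(y)=0,\qquad\|y\|_\infty\le C,\qquad\|y\|^2\le C\sqrt\varepsilon.$$

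For $0\le q\le C$ we have $q-1-\log q\ge c(q-1)^2$. Apply this with $q=X/X^*$ and use (18):

$$L(X)-L(X^*)\ge\langle1-\widehat R/X^*,Y(y)\rangle+c\big\langle\widehat R,(J_{\hat x}y+Y(y))^2\big\rangle.$$

Since $Y(y)_{td}^2\le|y_t|^2|y_d|^2$ and $\widehat R=R+\xi\ge0$, (7) gives

$$\langle\widehat R,Y(y)^2\rangle\le\kappa\|y\|^4+\zeta\|y\|_\infty^2\|y\|^2\le C\sqrt\varepsilon\,\|y\|^2.$$

Combine this with (12), (13) and $(a+b)^2\ge a^2/2-b^2$. The result is

$$L(X)-L(X^*)\ge(c-C\sqrt\varepsilon)\|y\|^2.$$

If $P^*\in\mathcal M$, then $L(X)\le L(X^*)$. For small $\varepsilon$ this forces $y=0$, so every NMF solution has product $P^*$. As (1) depends only on the product, $\mathrm{NMF}(\widehat P)=\mathcal F(P^*)$. The three excluded events have total probability at most $\alpha$. □

## A.4 Proof of Theorem 2 and of (6)

Take $A=A_1A_2+2A_1+4$. If $h>1/A_1$ or $P_0^{[-h]}\notin\mathcal M$, then $\psi(h)\ge\Omega$, by (2) and the definition of $\Delta$. A bound by $\psi(h)$ is trivial for such $h$.

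Let $h=A\varepsilon$ and suppose the bound is not trivial. Then $\varepsilon\le1/A_2$. On the event of Proposition 1, $\rho(P^*,P_0)\le h/A_1$. Theorem 1(ii), applied to the pair $(P_0,P^*)$, shows that $P^*\in\mathcal M$. Hence $I_{\rm NMF}=I(P^*)$, and the same theorem gives (4). The event does not depend on $\lambda$ or $\pi_P$.

For any $P\in\mathcal M$, the same reasoning with $h=A\rho(P,P_0)$ gives $d_H(I(P),I(P_0))\le\psi(A\rho(P,P_0))$. Integrating this in (3) and adding (4) proves (5).

Under the conditions of (6), we again have $P^*\in\mathcal M$ and $I_{\rm NMF}=I(P^*)$. If $(P^*)^{[-h]}\notin\mathcal M$, (6) is trivial. Otherwise apply Theorem 1(ii) to the pair $(P^*,P)$ when $\rho(P,P_0)\le h/A$. Use the bound $\Omega$ for the remaining $P$, and integrate. □

## A.5 Proof of Theorem 3

*Proof of (i).* Dilution by $s\in[0,1]$ preserves $\mu$ and the entrywise bounds in Definition 1. It multiplies $\mathsf D_\mu^{-1/2}P\mathsf D_w^{1/2}$ on the right by $e^{-s}\mathbb I+(1-e^{-s})\sqrt w\sqrt w^\top$, whose smallest singular value is $e^{-s}$. So $\pi_P$ is carried by $3\kappa$-regular matrices with counts at least $m$. Let $A$ be the constant of Theorem 2 for $3\kappa$.

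Let $P\sim\pi_P$ be the true matrix, and put $\mathcal E=d_H(I_{\rm NMF},I(P))$. By (3) and Jensen's inequality,

$$\mathbb E_\pi d_H(I_{\rm post},I_{\rm NMF})\le\mathbb E_\pi\mathcal E.$$

For $j\ge1$, put $h_j=A\sqrt{(j+1)\log n/m}$ and $\psi_j(P)=\Delta(P,h_j)+A\omega(h_j)$. By (4) with $\alpha=n^{-j}$, we have $\mathbb P(\mathcal E>\psi_j(P)\mid P)\le n^{-j}$. The first index at which $\mathcal E\le\psi_j(P)$ is thus almost surely finite, and it equals $j$ with conditional probability at most $n^{1-j}$. Therefore

$$\mathbb E[\mathcal E\mid P]\le\sum_{j\ge1}n^{1-j}\psi_j(P).$$

Theorem 1(i), applied conditionally on $\tilde P$, gives $\mathbb E_\pi\psi_j(P)\le(15/\tau+A)\omega(h_j)$. By (2), $\omega(h_j)\le\lceil A\sqrt{j+1}\rceil\,\omega(\sqrt{\log n/m})$. Summing over $j$, with $n\ge4$, proves the claim. □

*Proof of (ii).* Put $\delta=\frac14\min\{1,\sqrt{\log J/m}\}$.

STEP 1 (construction): Let $x^0\in\mathbb R^J$ have its first $J/2$ entries equal to $1/4$ and the rest equal to $-1/4$. For $1\le j\le J/2$, let $x^j=x^0+\delta(e_j-e_{j+J/2})$. To each such $x$ associate the $2\times J$ array with rows $(\mathbf 1+x)^\top$ and $(\mathbf 1-x)^\top$.

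- If $(V,D)=(2,J)$, let $R$ be this array, $N_d=m$ and $\lambda=|B_{11}-B_{12}|$.
- If $(V,D)=(J,2)$, let $R$ be its transpose, $N_d=mJ/2$ and $\lambda=|\Theta_{11}-\Theta_{12}|$.

In both cases set $P=R/V$. Then $\mu$ and $w$ are uniform, $N=mJ$ and $\omega(h)\le h$. One factor can be taken to be the identity, so $P\in\mathcal M$. The second singular value in Definition 1 is $|x|/\sqrt J\ge1/4$. Thus $P$ is 4-regular with counts at least $m$. Dilution by $s$ replaces $x$ with $e^{-s}x$.

In both cases $\min I(P)=\max_l|x_l|$. In the first, the two topics must enclose the numbers $(1+x_l)/2$. In the second, the topics are $(\mathbf 1+a_kx)/J$ with $1\le a_1,-a_2\le1/\max_l|x_l|$, up to relabeling, and $\lambda=2/(a_1-a_2)$.

Prior 0 dilutes the matrix of $x^0$. Prior 1 dilutes that of $x^j$, with $j$ uniform. Under prior $i$,

$$\min I(P)=g_i:=e^{-S}(1/4+i\delta).$$

STEP 2 (testing): Condition on $S$. Let $L_j$ be the likelihood ratio of $x^j$ to $x^0$. Different perturbations occupy disjoint cells and have zero column sums, so $\mathbb E_0L_jL_l=1$ for $j\ne l$.

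Each perturbation changes $R$ by at most $\delta$ in four cells. In these cells $N\mu_tw_d=m/2$, and the unperturbed $R$ is at least $3/4$. Hence

$$\mathbb E_0L_j^2\le\exp(8m\delta^2/3)\le J^{1/6}.$$

The $\chi^2$ divergence of the mixture is therefore at most $2J^{-5/6}\le1$, and the total variation distance is at most $1/2$. Since $g_1-g_0\ge\delta/e$, the statistic $T=\min\widehat I$ satisfies

$$\mathbb E_0|T-g_0|+\mathbb E_1|T-g_1|\ge\delta/(2e).$$

STEP 3 (posterior means): The array $\operatorname{sign}(R-1)$ is the same for all the matrices above. The statistic $Z=\langle\widehat R,\operatorname{sign}(R-1)\rangle$ is an average of $N$ signs that are independent given $P$. Under prior $i$, its conditional mean is $e^{-S}(1/4+2i\delta/J)$ and its conditional variance is at most $1/N$.

A fixed multiple of $Z$, with coefficient at most 2, thus estimates $g_i$ with mean squared error at most $4/N$. The posterior mean $\min I_{\rm post}$ does at least as well. Therefore

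$$\sum_{i=0}^1\mathbb E_i|T-\min I_{\rm post}|\ge\frac\delta{2e}-\frac4{\sqrt{mJ}}\ge\delta\Big(\frac1{2e}-\frac{16}{\sqrt J}\Big)\ge\frac\delta6.$$

One of the two terms is at least $\delta/12$. □

## A.6 Proof of Theorem 4

Clearly (a) implies (b).

STEP 1: (c) implies (a). The correspondence $\mathcal F$ has a closed graph and $\Gamma_K$ is compact. Under (c), the theorem of the maximum makes both endpoints of $I$ continuous at $P_0$. They are bounded, so (3) and posterior consistency give $I_{\rm post}\to I(P_0)$ in probability.

Let $Q$ be the product of any NMF solution. Writing subscripts for columns,

$$\sum_dN_d\,\mathrm{KL}(\widehat P_d\|Q_d)\le\sum_dN_d\,\mathrm{KL}(\widehat P_d\|P_{0,d}).$$

Since $\mathrm{KL}\le\chi^2$, the right side has expectation at most $D(V-1)$. By Pinsker's inequality, all such $Q$ converge to $P_0$ in probability, uniformly. The set $\mathrm{NMF}(\widehat P)$ is the union of the sets $\mathcal F(Q)$. Hence $I_{\rm NMF}\to I(P_0)$ in probability.

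STEP 2: (b) implies (c). Suppose (c) fails. Then there are $\gamma_0\in\mathcal F(P_0)$, $r>0$ and $P_j\to P_0$ in $\mathcal M$ with $\operatorname{dist}(\gamma_0,\mathcal F(P_j))\ge r$ for all $j\ge1$. Take $\lambda=\operatorname{dist}(\cdot,\gamma_0)$ and equal document lengths.

Under the point mass at $P_0$, $\min I_{\rm post}=0$. Under the prior that gives mass $2^{-j}$ to $P_j$, $\min I_{\rm post}\ge r$.

The second prior is also consistent. The divergences $\sum_d\mathrm{KL}(P_{0,d}\|P_{j,d})$ are positive and tend to zero. For each $j$, some other support point thus has smaller divergence. By the law of large numbers, the posterior mass of $P_j$ vanishes. Each neighborhood of $P_0$ omits only finitely many $P_j$, which proves consistency. No statistic can approximate both ranges, so (b) fails.

STEP 3: (c) and (d) are equivalent under the additional assumptions. Neither statement involves document lengths, so take $w$ uniform.

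Assume (c), and let $\gamma_0\in\mathcal F(P_0)$. For small $h>0$ we have $P_0^{[-h]}\in\mathcal M$, so there are $\gamma^h\in\mathcal F(P_0^{[-h]})$ with $\gamma^h\to\gamma_0$. Formula (8) turns $\gamma^h=(B,\Theta)$ into an element of $\mathcal F(P_0)$ within distance $h$. This element is strictly positive, because $B\Theta w=\mu>0$ and rank $K$ forces $\Theta w>0$. Thus (d) holds.

Assume (d), and let $Q\to P_0$ in $\mathcal M$. Start from a strictly positive element of $\mathcal F(P_0)$. Step 1 of Lemma 2 gives factorizations of $Q$ with unit column sums that converge to it. They are eventually positive, so they lie in $\mathcal F(Q)$. By density, $\operatorname{dist}(\gamma_0,\mathcal F(Q))\to0$ for every $\gamma_0\in\mathcal F(P_0)$. This is (c). □

## A.7 Proof of Proposition 2

STEP 1 (local geometry): Write $P=B_0(\Theta_0+E)$, so that $E=-2(P-P_0)$. The factorizations of $P$ near $(B_0,\Theta_0)$ with unit column sums are

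$$B=B_0(\mathbb I+Z)^{-1},\qquad\Theta=(\mathbb I+Z)(\Theta_0+E),\qquad\mathbf 1^\top Z=0,$$

with $Z$ small. For small $Z$ and $E$, such a pair is non-negative exactly when

$$q=(B_{11},B_{22},B_{33},\Theta_{11},\Theta_{22},\Theta_{33},\Theta_{34})\ge0.$$

Using $B_0Z=-Z/2$, we find

$$q=\ell(Z)+(0,0,0,E_{11},E_{22},E_{33},E_{34})+O(|Z|^2+|E|^2),$$

$$\ell(Z)=\Big(\tfrac{Z_{11}}2,\tfrac{Z_{22}}2,\tfrac{Z_{33}}2,\tfrac{Z_{12}+Z_{13}}2,\tfrac{Z_{21}+Z_{23}}2,\tfrac{Z_{31}+3Z_{32}}4,\tfrac{3Z_{31}+Z_{32}}4\Big).$$

If $\ell(Z)=0$, the diagonal and the third row of $Z$ vanish. The zero column sums give $Z_{12}=Z_{21}=0$, and then $Z=0$. So $\ell$ is injective on the six-dimensional space $\{\mathbf 1^\top Z=0\}$.

For $y=(1,1,1,1,1,\frac12,\frac12)$, we have $y^\top\ell(Z)=\frac12\sum_{i,j}Z_{ij}=0$. Hence the range of $\ell$ is $y^\perp$. Put

$$g(E)=E_{11}+E_{22}+(E_{33}+E_{34})/2.$$

Suppose $q\ge0$. Then $|q|\le2y^\top q=2g(E)+O(|Z|^2+|E|^2)$. Injectivity gives $|Z|=O(|E|+|Z|^2)$. So $|Z|=O(|E|)$ when $Z$ lies in a small fixed ball, and it follows that $g(E)\ge-O(|E|^2)$.

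Conversely, we can choose $Z=O(|E|)$ so that every coordinate of the linear part of $q$ equals $g(E)/6$. Then $q>0$ if $g(E)$ exceeds a large multiple of $|E|^2$.

The set $\mathcal F(P)$ is invariant under relabeling. So for small $r$ there is a number $b$ such that, for all small $E$,

$$\max I(P)=\begin{cases}0&\text{if }g(E)<-b|E|^2,\\1-O(|E|)&\text{if }g(E)>b|E|^2.\end{cases}\tag{20}$$

Also $\min I(P)=0$ for every $P$, because $(\mathbb I_3,P)\in\mathcal F(P)$.

STEP 2 (limit law): Since $\widehat P\in\mathcal M$, we have $I_{\rm NMF}=I(\widehat P)$. Put $\widehat E=-2(\widehat P-P_0)$. By the multinomial central limit theorem, $T_M=\sqrt M\,g(\widehat E)/\sigma$ converges to a standard normal variable $T$, for some $\sigma>0$.

The posterior is a product of Dirichlet laws. Under it, $\sqrt M(E-\widehat E)$ has the same Gaussian limit as the sampling law of $\sqrt M\widehat E$, by the Bernstein–von Mises theorem. The strip $|g(E)|\le b|E|^2$ therefore has vanishing probability under both laws. With $\Phi$ the standard normal distribution function, (20) gives

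$$\max I_{\rm NMF}=1\{T_M>0\}+o_p(1),\qquad\max I_{\rm post}=\Phi(T_M)+o_p(1).$$

Thus $d_H(I_{\rm post},I_{\rm NMF})$ converges in distribution to $\Phi(-|T|)$, which is uniform on $(0,1/2)$. □
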